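# Monte Carlo Likelihood from Mixtures of Quasi-Polynomial Size under a Poincaré Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

When the normalizing function of an exponential family is intractable, the whole likelihood can be estimated by reweighting one sample from a mixture of distributions in the family. Geyer (1991) proposed this and left open how it behaves as the number $d$ of parameters grows. We show that in regular families the curse of dimensionality comes from the reweighting, and that the mixture sample can escape it. Errors are root mean square errors over a distribution $Q$ on the parameter. If $Q$ is standard normal and the Fisher information lies between $\kappa I$ and $I$ for fixed $\kappa>0$, every positive weighting needs exponentially many points to get the log likelihood within one unit. If the family satisfies a uniform Poincaré-type inequality and $Q$ is a known Lipschitz image of a normal distribution, with constants free of $d$, a regression on a mixture sample of size $\exp\{O(\log d\,\log^2(d/\varepsilon))\}$ estimates the log likelihood and the mean value map to absolute accuracy $\varepsilon$. The inequality holds for strongly log-concave families and high-temperature Ising models. For $\varepsilon\ge\exp(-d^{1/20})$, no method can improve the worst-case exponent by more than a factor of order $\log(d/\varepsilon)$. For strongly log-concave families with Fisher information bounded below, quasi-polynomially many simulations also give, to within $\varepsilon$, the maximum likelihood estimate and likelihood ratio statistic of all but a fraction $\varepsilon$ of parametric bootstrap data sets. The bounds count exact simulations, not arithmetic.

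## 1 Introduction

An exponential family has densities

$$f_\theta(x)=e^{\langle\theta,t(x)\rangle-c(\theta)},\qquad c(\theta)=\log\int e^{\langle\theta,t(x)\rangle}\,d\mu(x),$$

and we assume that $c$ is finite on $\mathbb R^d$. The log likelihood for an observed statistic $t$ is $\langle\theta,t\rangle-c(\theta)$. The mean value map is $\tau=\nabla c$, the Fisher information is $\nabla^2c$, and the maximum likelihood estimate (MLE) solves $\tau(\theta)=t$.

In many models none of these can be calculated, but the distributions $P_\theta$ can be sampled. A *simulation at $\theta$* will mean an independent draw of $T=t(X)$ with $X\sim P_\theta$. As in Kong et al. (2003), a procedure learns about $\mu$ only through its simulations.

The standard estimates attach positive weights $w_j$ to simulated points $t_j$ and put

$$c_N(\theta)=\log\sum_{j=1}^N w_je^{\langle\theta,t_j\rangle},\qquad \tau_N=\nabla c_N. \tag{1}$$

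Geyer and Thompson (1992) drew the points from one member of the family. Geyer (1991) drew them from a mixture of members and found the weights by reverse logistic regression. His aim was to make one background sample serve for every parameter value of interest, and for every foreground data set of a parametric bootstrap. His examples have one or two parameters. He expected both methods to deteriorate with dimension, mixtures less so, and he expected the number of components to have to grow. He left these questions unexplored.

Later work has settled a good deal about a single target or a single parameter. Importance sampling needs roughly the exponential of a Kullback–Leibler divergence (Chatterjee and Diaconis, 2018; Block and Shetty, 2026). Reverse logistic regression has finite-sample error bounds (Micaletto, 2026). For one-parameter families there are nearly matching upper and lower bounds on the number of simulations (Harris and Kolmogorov, 2024; Guo et al., 2026). With several parameters one can interpolate between design points (Park and Haran, 2020; Bazahica et al., 2026), but we know of no published guarantee for this that is subexponential in $d$.

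There is good reason to expect none. Choose units in which the Fisher information is about $I$. The parameter values met in a bootstrap are then about $\sqrt d$ apart. Their distributions are nearly singular with respect to one another, and it takes exponentially many of them to cover the rest. A Taylor expansion does not help, because its radius of convergence may be of order one.

We show that covering is unnecessary. Draw each $\theta_i$ at random, simulate once at each, and regress $T_i$ on $\theta_i$. Under a Poincaré condition, a sample of quasi-polynomial size recovers $c$ and $\tau$ in mean square. The accuracy is absolute, although the log likelihood typically varies by order $\sqrt d$ over the region in question. There is no growing amount of data behind the statistic, and the log likelihood need not be close to quadratic.

Regression on low-degree polynomials is a standard tool of learning theory (Linial, Mansour and Nisan, 1993; Klivans, O'Donnell and Servedio, 2008). Its guarantees for Lipschitz functions (see Bizeul and Klartag, 2025) would require degree $d/\varepsilon^2$ here, which gains nothing. The closest argument known to us is that of Gatmiry, Kelner and Lee (2024). They use higher derivatives to approximate the score of a normal mixture by piecewise polynomials of low degree, when the mixing distribution lies in a few balls of bounded radius. Our statistics spread over distance $\sqrt d$. What replaces boundedness is the fact that a Poincaré inequality bounds the Euclidean norm of every cumulant tensor with only a single factor $\sqrt d$.

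The next section describes the method, extends it to the bootstrap, and gives the lower bounds.

## 2 Regression on the Mixture

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, the root of the sum of squares of all its entries. The tensor of partial derivatives of order $k$ is $\nabla^kF$. For a distribution $Q$ on the parameter, $\|F\|_Q^2=\int|F|^2dQ$. A log likelihood matters only up to an additive constant, so the error of an estimate $\tilde c$ is the standard deviation $\operatorname{sd}_Q(\tilde c-c)$. Throughout, $d\ge2$, and $C$ denotes absolute constants that may change from line to line.

The distribution $Q$ describes the region of interest and also serves as the mixing distribution.

**Condition A** *$Q$ is the law of $\Phi(G)$, where $G$ is standard normal in $\mathbb R^d$ and $\Phi$ is a known map with Lipschitz constant at most $L$, with $L\ge1$.*

This includes normal distributions and uniform distributions on boxes. It also includes every known strongly log-concave distribution (Caffarelli, 2000).

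For $i=0,\dots,N$, let $G_i$ and $G_i'$ be standard normal and $U_i$ uniform on $[0,\pi/2]$, all independent. Let $T_i$ be a simulation at $\theta_i=\Phi(G_i)$. Then the $T_i$ are a sample from the mixture $\int P_\theta\,dQ(\theta)$. The point $T_0$ is used only for centering. Given $T_0$, the regression function of $T_i-T_0$ on $\theta_i$ is $\tau-T_0$.

To get a response for $c$, put

$$\theta_i^+=\Phi(G_i\sin U_i+G_i'\cos U_i),\qquad Y_i^+=\tfrac\pi2\,\langle T_i-T_0,\;D\Phi(G_i)G_i'\rangle, \tag{2}$$

where $D\Phi$ is the Jacobian. This is path sampling (Gelman and Meng, 1998) along the circular path of Pisier (1986). The regression function of $Y_i^+$ on $\theta_i^+$ is $c(\theta)-\langle\theta,T_0\rangle$ plus a constant.

Let $S$ be a finite-dimensional subspace of $L^2(Q)$ with orthonormal basis $\{\varphi_\alpha\}$. From predictors $\vartheta_i$ and scalar responses $y_i$ form

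$$\tilde F=\sum_\alpha\Big(\frac1N\sum_{i=1}^N\bar y_i\,\varphi_\alpha(\vartheta_i)\Big)\varphi_\alpha, \tag{3}$$

where $\bar y_i$ is $y_i$ clipped to $[-b,b]$. Apply (3) to the $d+1$ regressions and undo the centering. Call the results $\tilde\tau$ and $\tilde c$. No normalizing constants of the components are needed.

### 2.1 Accuracy

The regularity we need is the following.

**Condition B** *For every $\theta$ in the range of $\Phi$ and every polynomial $p$,*

$$\operatorname{sd}_\theta\,p(T)\le\sum_{j\ge1}\big(E_\theta|\nabla^jp(T)|^2\big)^{1/2}. \tag{4}$$

The ordinary Poincaré inequality is (4) with only the first term on the right. The other terms make room for discrete statistics. The absence of a constant is a choice of units: replacing $t$ by $t/\sigma$ and $\theta$ by $\sigma\theta$ multiplies $L$ by $\sigma$. Taking $p$ linear shows that (4) implies $\nabla^2c(\theta)\preceq I$.

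**Theorem 1** *Let $0<\varepsilon\le1/2$. Under Conditions A and B there are $S$, $b$ and $N$, depending only on $\Phi$, $L$ and $\varepsilon$, such that*

$$N\le\exp\{CL^2\log d\,\log^2(d/\varepsilon)\} \tag{5}$$

*and*

$$E\big\{\operatorname{Var}_Q(\tilde c-c)+\|\tilde\tau-\tau\|_Q^2\big\}\le\varepsilon^2 .$$

*If $\Phi$ is affine, $S$ can be the polynomials of degree at most $CL^2\log^2(d/\varepsilon)$.*

*If Condition B is replaced by the assumption that $\nabla^2c\preceq I$ on $\mathbb R^d$, then $E\operatorname{Var}_Q(\tilde c-c)\le\varepsilon^2$ can be achieved with $N\le\exp\{CL^2\varepsilon^{-1}\sqrt d\log d\}$.*

All proofs are in the appendix.

### 2.2 The Parametric Bootstrap

Put the origin of the parameter space at the fitted value, so that foreground data sets are drawn from $P_0$. For a foreground statistic $t$ we want the MLE and the maximized log likelihood ratio,

$$\hat\theta(t)=\tau^{-1}(t),\qquad c^*(t)=\sup_\theta\{\langle\theta,t\rangle-c(\theta)+c(0)\}.$$

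Theorem 1 does not provide these. The law of $\hat\theta(T)$ is unknown, and in high dimension it can be nearly singular with respect to its normal approximation. Accuracy under that approximation then says nothing about the bootstrap. A further argument is needed, and it uses a stronger condition.

Call a distribution *strongly log-concave* if it has a density $e^{-V}$ with $V(t)-|t|^2/2$ convex.

**Condition C** *The law of $T$ under $P_0$ is strongly log-concave, and $\nabla^2c\succeq\kappa I$ on $\mathbb R^d$ for a known $\kappa\in(0,1]$.*

**Theorem 2** *Let $0<\varepsilon\le1/2$. Under Condition C there is a procedure that makes at most*

$$\exp\{C(\kappa^{-1}+\log(d/\varepsilon))^C\}$$

*adaptively chosen simulations and returns randomized functions $\tilde\theta$ and $\tilde c^*$, which need no further simulations to evaluate. For a new draw $T$ from $P_0$,*

$$\Pr\big\{|\tilde\theta(T)-\hat\theta(T)|+|\tilde c^*(T)-c^*(T)|>\varepsilon\big\}\le\varepsilon, \tag{6}$$

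*where the probability is over both the procedure and $T$.*

### 2.3 Lower Bounds

In this subsection $Q$ is standard normal. The first bound says that reweighting cannot do what regression does. It holds in each individual family and for all points and weights, even ones chosen with full knowledge of $\mu$. So it applies to every mixture and every way of estimating its normalizing constants.

**Theorem 3** *Suppose $\kappa I\preceq\nabla^2c\preceq I$ on $\mathbb R^d$ and $d\ge128/\kappa^2$. If $2N\le\exp(\kappa^2d/600)$, then every estimate of the form (1) with positive weights has*

$$\operatorname{sd}_Q(c_N-c)>1\qquad\text{and}\qquad\|\tau_N-\tau\|_Q>\kappa\sqrt d/2 .$$

The other two bounds apply to arbitrary estimators. Call a family *nearly normal* if the density of $T$ under $P_0$ is proportional to $\exp\{-|t|^2/2+u(t)\}$ with $-I/2\preceq\nabla^2u\preceq I/2$. After $t$ is divided by $\sqrt2$, these families satisfy Conditions A, B and C with $L=\sqrt2$ and $\kappa=1/3$ (see Section 3).

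**Theorem 4** *There are absolute constants $a>0$ and $d_0$ such that the following holds for $d\ge d_0$. Suppose a procedure makes at most $e^{ad}$ simulations, all at points of a nonrandom set of at most $e^{ad}$ parameter values. Then it cannot achieve $\operatorname{sd}_Q(\tilde c-c)\le a$ with probability at least $2/3$ in every nearly normal family. Nor can it achieve (6) with $\varepsilon=a$ in every such family.*

In particular a single sample from a prescribed member of the family must be exponentially large, however it is analyzed. It matters in Theorem 1 that the components are random.

**Theorem 5** *There are absolute constants $a>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $\exp(-d^{1/20})\le\varepsilon\le1$. Suppose a procedure makes at most $N$ simulations, chosen in any random or adaptive way. If it achieves $\operatorname{sd}_Q(\tilde c-c)\le\varepsilon$ with probability at least $2/3$ in every nearly normal family, then*

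$$N\ge\exp\{a\log d\,\log(d/\varepsilon)\}. \tag{7}$$

*The same is true if the requirement is $\|\tilde\tau-\tau\|_Q\le\varepsilon$.*

Thus for fixed $\varepsilon$ the number of simulations needed for the whole likelihood is quasi-polynomial in $d$, and is not polynomial.

## 3 Examples

If $T$ is strongly log-concave under $P_0$, it is so under every $P_\theta$. The inequality of Brascamp and Lieb (1976) then gives $\operatorname{Var}_\theta g(T)\le E_\theta|\nabla g(T)|^2$, so Condition B holds everywhere. The density need not be smooth, and it may be restricted to a convex set. If also $V$ is finite and smooth with $\nabla^2V\preceq I/\kappa$, the Cramér–Rao inequality for a location parameter gives $\nabla^2c\succeq\kappa I$, and Condition C holds.

### 3.1 Spin Systems

Condition B also follows from fast mixing of the Gibbs sampler. Let $X\in\{-1,1\}^n$, and suppose that for some $A\ge1$ and all $f$,

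$$\operatorname{Var}_\theta f(X)\le A\sum_iE_\theta\operatorname{Var}_\theta(f(X)\mid X_j,\ j\ne i). \tag{8}$$

This says that the random-scan Gibbs sampler has spectral gap at least $1/(An)$. Let $v_i(x)$ be the change in $t(x)$ when spin $i$ is flipped. Suppose the matrix $W$ with rows $v_i(x)$ always has operator norm at most $\beta$.

For a tensor $H$ of order $j$, the numbers $\langle H,v_i^{\otimes j}\rangle$ are the diagonal entries of $W^{\otimes j}H$. Their sum of squares is therefore at most $\beta^{2j}|H|^2$. Each conditional variance in (8) is at most a quarter of the squared change under a flip. Taylor's formula and Minkowski's inequality now give

$$\operatorname{sd}_\theta\,p(T)\le\frac{\sqrt A}2\sum_{j\ge1}\frac{\beta^j}{j!}\big(E_\theta|\nabla^jp(T)|^2\big)^{1/2}.$$

Hence $T/\sigma$ satisfies (4) with $\sigma=\beta\sqrt A$.

Take the Ising model on a square torus with $n$ sites, with a separate parameter for every site and every edge, so that $d=3n$. Let $Q$ be uniform on $[-0.2,0.2]^d$. Wu (2006) shows that (8) holds with $A=1/(1-r)$ when Dobrushin's matrix has spectral radius $r<1$. Here $r\le4\tanh0.2<0.8$, so $A=5$ will do. The Cauchy–Schwarz inequality allows $\beta^2=40$. Theorem 1 therefore applies to $T/\sqrt{200}$ with $L=3$, whatever the size of the lattice.

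Reweighting fails in this model too. Each coordinate of $T$ has variance at least $1-\tanh^21$, which gives $\int\langle\theta,\tau\rangle\,dQ\ge d/200$. For any $N$ configurations and any weights,

$$\int\langle\theta,\tau_N\rangle\,dQ\le\int\max_j\langle\theta,t_j\rangle\,dQ\le0.2\sqrt{2d\log N}.$$

So $\|\tau_N-\tau\|_Q$ is of order $\sqrt d$ whenever $\log N=o(d)$.

For a known lattice at high temperature there are also deterministic approximations, such as the method of Weitz (2006). The estimator (3) uses no knowledge of the structure of the model.

## 4 Discussion

The usual argument for a mixture is that it puts points wherever any distribution of interest has mass. In high dimension a sample of subexponential size does not do this. Under Conditions A and B the mixture is nevertheless the right thing to sample. It determines the likelihood at typical parameter values that it does not cover, and Theorem 3 shows that reweighting is unable to extract this information.

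Markov chain output can replace exact draws. If each simulation is within total variation distance $\delta/N$ of its target, given the earlier ones, a coupling changes every probability by at most about $\delta$. For a geometrically convergent chain this multiplies the run length by a factor of order $\log(N/\delta)$.

The results have several limits. Accuracy is in mean square or in probability, not uniform. The constants are large, and the bounds are not recommendations for sample sizes. If only a few likelihood values or bootstrap fits are wanted, it is cheaper to simulate afresh for each. The estimator of Theorem 1 is explicit for normal $Q$, but Theorem 2 uses an exhaustive search. Regions containing a phase transition, like the one in Geyer's example, do not satisfy Condition B with constants free of the size of the system.

Two questions remain open. The exponents in (5) and (7) differ by a factor $\log(d/\varepsilon)$. We also do not know whether bounded Fisher information alone, which gives a subexponential bound in Theorem 1, gives a quasi-polynomial one.

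## A Proofs

The upper bounds rest on two lemmas. The first bounds derivatives with respect to the parameter. It iterates the Poincaré inequality, as in the theory of higher-order concentration (Adamczak and Wolff, 2015), and may well be known.

**Lemma 1** *Suppose $T/\sigma$ satisfies (4) at $\theta$. For every measurable $g$ of polynomial growth and every $k\ge1$,*

$$|\nabla_\theta^kE_\theta g(T)|\le(2\sigma)^kk!\,\operatorname{sd}_\theta g(T).$$

*In particular $|\nabla^k\langle u,\tau\rangle(\theta)|\le\sigma(2\sigma)^kk!$ for unit vectors $u$.*

*Proof.* By scaling take $\sigma=1$. Put $w(s,x)=\exp\{\langle s,x\rangle-c(\theta+s)+c(\theta)\}$. For a symmetric tensor $H$ of order $k$, let $p(x)=\langle H,\nabla_s^kw(0,x)\rangle$. This is a polynomial with leading part $\langle H,x^{\otimes k}\rangle$, so $\nabla^kp=k!H$.

We have $E_\theta\nabla_x^jw(s,T)=s^{\otimes j}$. Differentiating $k$ times in $s$ shows that $E_\theta\nabla^jp(T)=0$ for $0\le j<k$. Let $b_j^2=E_\theta|\nabla^jp(T)|^2$. Apply (4) to each entry of $\nabla^jp$ and use Minkowski's inequality. This gives $b_j\le b_{j+1}+\dots+b_k$ for $j<k$, so $b_0\le2^kk!\,|H|$. Finally,

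$$\langle H,\nabla^k_\theta E_\theta g\rangle=E_\theta(gp)=\operatorname{Cov}_\theta(g,p)\le b_0\operatorname{sd}_\theta g.\qquad\square$$

The second lemma turns derivative bounds into approximation. The transfer of spectral information through a Lipschitz map follows Milman (2018).

**Lemma 2** *Under Condition A, for positive integers $K$ and $k$ there is a subspace $S$ of $L^2(Q)$, of dimension at most $(d+1)^{K+k}$, such that*

$$\operatorname{dist}(F,S)\le(L/\sqrt K)^k\|\nabla^kF\|_Q$$

*for every smooth $F$ whose derivatives of orders $0,\dots,k$ lie in $L^2(Q)$. If $\Phi$ is affine, the polynomials of degree less than $K+k$ will do.*

*Proof.* If $f=\sum_jf_j$ is a Hermite expansion under a standard normal law of any dimension, then $\|\nabla^kf\|^2=\sum_jj(j-1)\cdots(j-k+1)\|f_j\|^2$. Hence

$$\Big\|\sum_{j\ge K+k-1}f_j\Big\|\le K^{-k/2}\|\nabla^kf\|. \tag{9}$$

This settles the affine case.

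In general, (9) with $k=1$ shows that the linear map $\nabla f\mapsto\sum_{j\ge K}f_j$ has norm at most $K^{-1/2}$. Extend it, with the same bound, to an operator $R$ on all square integrable vector fields. For $u\in L^2(Q;\mathbb R^d)$, let $\mathcal Au$ be the conditional expectation of $R(D\Phi^\top\,u\circ\Phi)$ given $\Phi(G)$. Then $\|\mathcal A\|\le L/\sqrt K$.

Let $S_*$ consist of the conditional expectations, given $\Phi(G)$, of polynomials in $G$ of degree less than $K$. Taking $f=F\circ\Phi$ shows that $F-\mathcal A\nabla F\in S_*$. Define $S_0=\{0\}$ and $S_{j+1}=S_*+\mathcal A(S_j^d)$. Then

$$\operatorname{dist}(F,S_{j+1})^2\le\frac{L^2}K\sum_{i=1}^d\operatorname{dist}(\partial_iF,S_j)^2 .$$

By induction $S=S_k$ satisfies the bound. Its dimension is at most $(1+d+\dots+d^{k-1})\dim S_*\le(d+1)^{K+k}$. $\square$

**Proof of Theorem 1.** We check the regression function in (2), then bound the error of (3), and then choose the parameters.

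Condition on $T_0$, drop the index $i$, and put $c_0(\theta)=c(\theta)-\langle\theta,T_0\rangle$. The vectors $G^+=G\sin U+G'\cos U$ and $G^-=G\cos U-G'\sin U$ are independent standard normal, and independent of $U$. The path $u\mapsto G^+\sin u+G^-\cos u$ has position $G$ and velocity $G'$ at $u=U$. By Fubini's theorem $\Phi$ is differentiable at almost every point of almost every such path. Averaging over $T$ and $U$ gives

$$E(Y^+\mid G^+,G^-)=c_0(\Phi(G^+))-c_0(\Phi(G^-)).$$

So $E(Y^+\mid\theta^+)=c_0(\theta^+)-\int c_0\,dQ$.

Suppose a response $y$ has regression function $F$. The error of (3) splits orthogonally into approximation error, bias from clipping, and variance. Therefore

$$E\|\tilde F-F\|_Q^2\le\operatorname{dist}(F,S)^2+\frac{Ey^4}{b^2}+\frac{b^2\dim S}N. \tag{10}$$

Applying (4) to $p(t)=|t-\tau(\theta)|^2$ gives $E_\theta|T-\tau(\theta)|^4\le Cd^2$. The map $\tau\circ\Phi$ is $L$-Lipschitz, because $\nabla^2c\preceq I$ on the range of $\Phi$. Hence $E|T_i-T_0|^4\le CL^4d^2$. The fourth moments of the $d+1$ responses, now averaged over $T_0$ as well, sum to at most $CL^8d^2$.

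Choose $b^2=CL^8d^2/\varepsilon^2$ with $C$ large, and $N=\lceil4(d+1)b^2\dim S/\varepsilon^2\rceil$. Then the last two terms of (10), summed over the responses, total at most $\varepsilon^2/2$.

Take $k=\lceil\log(2d/\varepsilon)\rceil$ and $K=\lceil(2eLk)^2\rceil$ in Lemma 2. By Lemma 1, each coordinate of $\tau$ has $k$th derivative of norm at most $2^kk!$, and $|\nabla^kc|\le\sqrt d\,2^kk!$. Centering does not affect these derivatives. The squared distances in (10) therefore sum to at most $2de^{-2k}\le\varepsilon^2/2$. The dimension bound in Lemma 2 gives (5).

For the last assertion, $\nabla^2c\preceq I$ on $\mathbb R^d$ makes $T-\tau(\theta)$ sub-Gaussian, so the moment bounds remain true. Also $|\nabla^2c|\le\sqrt d$. Use Lemma 2 with $k=2$ and $K=\lceil2L^2\sqrt d/\varepsilon\rceil$. $\square$

Theorem 2 requires derivative bounds for compositions. For a smooth map $F$ between Euclidean spaces put

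$$[F]_k=\sup_x\sup_{|u|=1}|\nabla^k\langle u,F\rangle(x)|,\qquad M_F(r)=\sum_{k\ge1}[F]_k\frac{r^k}{k!}.$$

The inner supremum is the operator norm of the $k$th derivative, viewed as a linear map on tensors with their Euclidean norm. Operator norms are submultiplicative under composition and tensor products, and are unchanged by permuting the factors. Bounding Faà di Bruno's formula term by term therefore gives

$$M_{F\circ H}\le M_F\circ M_H, \tag{11}$$

coefficient by coefficient. For a bound at a single point $x$, only the derivatives of $F$ at $H(x)$ are needed.

The next lemma deals with the unknown foreground distribution. A *rule* is a randomized function from $\mathbb R^d$ to $\mathbb R$.

**Lemma 3** *Let $B,R\ge1$ and $0<\delta\le1/2$, and put $\ell=R+\log(dB/\delta)$. There is a finite set $\mathcal H$ of rules, with $\log|\mathcal H|\le\exp(\ell^C)$, that has the following property. Let $X$ have a strongly log-concave law $\nu$ with $|EX|\le B$. Let $F$ be smooth, with*

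$$|F(0)|\le B,\qquad|\nabla F(0)|\le B,\qquad\sup_x|\nabla^jF(x)|\le BR^jj!\quad(j\ge2).$$

*Then some $H\in\mathcal H$ has $\Pr\{|H(X)-F(X)|>\delta\}\le\delta$.*

*Proof.* The plan is to observe $X$ with a little noise. Given the observation, $F$ is nearly a polynomial. Its coefficients, and the observation itself, are nearly polynomials in independent normal variables. Those polynomials can be listed.

Call a quantity *moderate* if it is at most $\exp(\ell^C)$, uniformly in $\nu$ and $F$. A product of $\ell^C$ moderate quantities is moderate. The letter $A$ denotes moderate quantities.

*Step 1: local polynomials.* Let $Y_u=uX+W_u$, with $W$ an independent Brownian motion. This is the localization process of Eldan (2013), in the form given by El Alaoui and Montanari (2022). Given the path up to time $u$, with $Y_u=y$, the law of $X$ is

$$\nu_{u,y}(dx)\propto e^{\langle y,x\rangle-u|x|^2/2}\,\nu(dx).$$

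This is an exponential family in $y$. By the Brascamp–Lieb inequality each member has Poincaré constant at most $1/(1+u)$. Write $m_u(y)$ for its mean. All the covariances are at most $I$. So $m_u$ is 1-Lipschitz, and each $\nu_{u,y}$ is sub-Gaussian about its mean with variance parameter one.

Put $k=\lceil2\ell\rceil+2$ and $s=(eRk)^2$, and let $E_y$ denote expectation under $\nu_{s,y}$. Let $p_y(x)=\sum_{|\beta|<k}b_\beta x^\beta/\beta!$ be the polynomial with $E_y\partial^\alpha p_y=E_y\partial^\alpha F$ for all multi-indices of order $|\alpha|<k$. These equations read $(I+J)b=f$. Here $f_\alpha=E_y\partial^\alpha F$, and $J_{\alpha\beta}=E_yX^{\beta-\alpha}/(\beta-\alpha)!$ when $\beta\ge\alpha$ and $\beta\ne\alpha$, with all other entries zero. Since $J^k=0$, the solution is $b=\sum_{j<k}(-J)^jf$.

Applying the Poincaré inequality $k$ times gives

$$E_y(F-p_y)^2\le s^{-k}(BR^kk!)^2\le B^2e^{-2k}\le\delta^4/49 .$$

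So $|F(X)-p_{Y_s}(X)|\le\delta/2$ except with probability $\delta/4$.

Let $v(y)$ be the vector of all $E_yX^\alpha$ and $E_y\partial^\alpha F$ with $|\alpha|<k$. The formula for $b$ shows that $p_y(x)=\Gamma(x,v(y))$, where $\Gamma$ is a polynomial that does not depend on $\nu$ or $F$. It has degree at most $2k$, and the sum of its absolute coefficients is moderate.

Each function averaged in $v$ is bounded by $A(1+|x|)^k$. By Markov's inequality, $|X|$ and $|v(Y_s)|$ are moderate except with probability $\delta/4$. Hence there is $\eta>0$, with $1/\eta$ moderate, such that on this event an error of at most $\eta$ in $v(Y_s)$ changes $\Gamma$ by at most $\delta/2$.

A rule can generate $Y_s$ from $X$. It therefore suffices to predict $v(Y_s)$ from $Y_s$, to within $\eta$, with failure probability at most $\delta/2$.

*Step 2: growth bounds.* For $u\le s$ we have $|m_u(0)|\le E|m_u(Y_u)|+E|Y_u|\le E|X|+E|Y_u|$. Thus $|m_u(y)|\le A+|y|$. By sub-Gaussianity, each function averaged in $v$ has norm at most $A(1+|y|)^k$ in $L^2(\nu_{s,y})$. Lemma 1 gives

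$$|\nabla^jv(y)|\le A(1+|y|)^k\,2^jj!,\qquad j\ge0. \tag{12}$$

*Step 3: discretization.* Take the least integer $n$ for which $h=s/n\le\delta^2/(32ds)$. Let $G=(G_1,\dots,G_n)$ be standard normal in $\mathbb R^{nd}$, and define

$$y_0=0,\qquad y_{i+1}=y_i+h\,m_{ih}(y_i)+\sqrt h\,G_{i+1}.$$

Given the past, the true increment $Y_{(i+1)h}-Y_{ih}$ is a mixture of the laws $N(hX,hI)$, with $X\sim\nu_{ih,Y_{ih}}$. Let $m$ be the mean of this $X$, let $X'$ be an independent copy, and let $Z$ be standard normal. Under $N(hm,hI)$, the likelihood ratio of the mixture has second moment

$$Ee^{h\langle X-m,X'-m\rangle}\le Ee^{h^2|X-m|^2/2}=Ee^{h\langle X-m,Z\rangle}\le Ee^{h^2|Z|^2/2}\le e^{dh^2}.$$

So each step contributes at most $dh^2$ to the Kullback–Leibler divergence, and the total is at most $dsh$. By Pinsker's inequality, the laws of $Y_s$ and $y_n$ are within $\delta/8$ in total variation.

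*Step 4: polynomials in $G$.* By Lemma 1, $M_{m_u}(\rho)\le4\rho/(1+u)$ for $\rho\le1/4$. Regard $y_i$ as a function of $G$. By (11), as long as the earlier terms are at most $1/4$,

$$M_{y_i}(r)\le\sqrt s\,r+\sum_{j<i}\frac{4h}{1+jh}M_{y_j}(r).$$

Gronwall's inequality bounds this by $\sqrt s\,r\,e^{4h}(1+s)^4$. With $r=1/\{32(1+s)^5\}$, induction gives $M_{y_i}(r)\le1/4$ for all $i\le n$. The same bound holds for $\xi=y_n-\sqrt h\,G_n$, which does not depend on $G_n$.

In particular $y_n$ has a moderate Lipschitz constant. At $G=0$ it is at most $Ae^s$ in norm, by Step 2. So $E(1+|y_n|)^{2k}$ is moderate. Put $\Psi=(\xi,v(y_n))$. By (11) and (12),

$$\big(E|\nabla^j\Psi(G)|^2\big)^{1/2}\le A\,j!\,r^{-j},\qquad j\ge0 .$$

Apply (9) with derivative order $j$ and $K=\lceil(ej/r)^2\rceil$. Truncating the Hermite expansion of $\Psi$ at degree $K+j$ causes an $L^2$ error of at most $Ae^{-j}$.

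Let $\zeta>0$, with $1/\zeta$ moderate. A truncation of degree at most $\ell^C$ then has error at most $\zeta/2$. It has a moderate number of coefficients, each of moderate size. Round them to a grid containing zero, with moderate reciprocal spacing. This gives a polynomial map $\tilde\Psi=(\tilde\xi,\tilde v)$ such that $E|\tilde\Psi-\Psi|^2\le\zeta^2$ and $\tilde\xi$ does not depend on $G_n$. It belongs to a finite list that does not depend on $\nu$ or $F$, and the logarithm of the length of the list is moderate.

*Step 5: the rule.* For $\tilde\Psi$ in the list put $\tilde y(G)=\tilde\xi(G)+\sqrt h\,G_n$. The corresponding rule acts on $x$ as follows. It draws $y\sim N(sx,sI)$, draws $G$ from its conditional law given $\tilde y(G)=y$, and returns $\Gamma(x,\tilde v(G))$.

Consider the $\tilde\Psi$ found in Step 4. Conditioning on $G_1,\dots,G_{n-1}$ shows that the laws of $\tilde y(G)$ and $y_n$ are within $\zeta/\sqrt h$ in total variation. If $y$ had the law of $\tilde y(G)$, the pair $(y,G)$ would be distributed as $(\tilde y(G),G)$. When $|\tilde\xi-\xi|\le1$, the prediction error would then satisfy

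$$|\tilde v-v(\tilde y)|\le|\tilde v-v(y_n)|+A(2+|y_n|)^k|\tilde\xi-\xi| ,$$

by (12).

Choose $\zeta$, with $1/\zeta$ moderate, so small that $\zeta/\sqrt h\le\delta/8$ and the error exceeds $\eta$ with probability at most $\delta/4$. For the actual input $Y_s$ the failure probability is at most $\delta/4+\delta/8+\delta/8=\delta/2$. This is what Step 1 required. $\square$

**Proof of Theorem 2.** We verify the hypotheses of Lemma 3 for $\hat\theta$ and $c^*$, and then select a rule by its performance on a sample.

Under Condition C, $\tau$ is a diffeomorphism of $\mathbb R^d$, and Lemma 1 gives $[\tau]_j\le2^jj!$. Differentiate $\tau\circ\hat\theta=\mathrm{id}$ repeatedly, each time isolating the term containing the first derivative of $\tau$. As in (11), the partial sums $M_k$ of the series $M_{\hat\theta}$ satisfy

$$M_{k+1}(r)\le\kappa^{-1}\Big(r+\sum_{j\ge2}(2M_k(r))^j\Big),\qquad M_0=0 .$$

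At $r=\kappa^2/32$, induction gives $M_k(r)\le\kappa/16$ for all $k$. Hence $[\hat\theta]_j\le R^jj!$ with $R=32/\kappa^2$. Since $\nabla c^*=\hat\theta$, we also have $|\nabla^jc^*|\le\sqrt d\,R^jj!$ for $j\ge2$.

Put $\delta=\varepsilon/\{10(d+1)\}$. Center the statistic at one preliminary draw from $P_0$. Except with probability $\delta$, its mean then satisfies $|\tau(0)|^2\le d/\delta$. Both $\hat\theta$ and $c^*$ vanish at $\tau(0)$, and $\hat\theta$ is $\kappa^{-1}$-Lipschitz. So Lemma 3 applies to $c^*$ and to each coordinate of $\hat\theta$, with $B=d/(\kappa\delta)$.

Draw $N_1=\lceil C\delta^{-2}\log(|\mathcal H|/\delta)\rceil$ points from $P_0$. For each such point $t$, iterate

$$\theta\leftarrow\theta+t-\bar T(\theta)$$

from $\theta=0$, where $\bar T(\theta)$ is the mean of $N_2$ simulations at $\theta$. Without noise this map contracts by the factor $1-\kappa$. So after $j$ steps the expected distance from $\hat\theta(t)$ is at most

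$$(1-\kappa)^j|\hat\theta(t)|+\kappa^{-1}\sqrt{d/N_2}.$$

At the final $\theta$, the log likelihood ratio is within $|\theta-\hat\theta(t)|^2/2$ of $c^*(t)$. It is the expectation of $\langle\theta,t-T\rangle$, where $T$ is simulated at $U\theta$ and $U$ is uniform on $[0,1]$. This variable has variance at most $|\theta|^2+|\theta|^4$.

Also $E|\hat\theta(t)|^2\le d/\kappa^2$, and $N_1$ is moderate. By the inequalities of Markov and Chebyshev, a moderate number of simulations therefore gives all $d+1$ values at all $N_1$ points to within $\delta$, except with probability $\delta$.

For each of the $d+1$ functions $F$, run every rule in $\mathcal H$ at these points. Select the rule that least often differs from the computed value by more than $2\delta$. This is the Occam argument of Blumer et al. (1987).

By Hoeffding's inequality, except with probability $\delta$, the frequencies of $\{|H-F|>\delta\}$ and $\{|H-F|>3\delta\}$ are within $\delta$ of their probabilities for all $H\in\mathcal H$. The rule supplied by Lemma 3 then misses the computed values with frequency at most $2\delta$. So the selected rule does too, and it has $\Pr\{|H-F|>3\delta\}\le3\delta$.

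Summing the errors and the failure probabilities gives (6). The total number of simulations is moderate, with $\ell\le C(\kappa^{-2}+\log(d/\varepsilon))$. $\square$

**Proof of Theorem 3.** Translate $t$ so that $\tau(0)=0$. Then $\kappa|\theta|^2\le\langle\theta,\tau\rangle\le|\theta|^2$ and $|\tau|\le|\theta|$. Expectations are over $\theta\sim Q$. We repeatedly use Stein's identity $E\langle\theta,v\rangle=E\operatorname{div}v$.

Given $\theta$, choose an index $J$ with probabilities proportional to $w_je^{\langle\theta,t_j\rangle}$. Then $t_J$ has conditional mean $\tau_N$, and $|t_J|^2$ has conditional mean $|\tau_N|^2+\operatorname{div}\tau_N$. The variables $\langle\theta,t_j\rangle/|t_j|$ with $t_j\ne0$ are standard normal, so the expected maximum of their squares is at most $4\log2N$. For any function $\chi(\theta)$ with values in $[0,1]$, the Cauchy–Schwarz inequality gives

$$\big(E\chi\langle\theta,\tau_N\rangle\big)^2\le4\log(2N)\;E\chi\big(|\tau_N|^2+\operatorname{div}\tau_N\big). \tag{13}$$

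Suppose $\|\tau_N-\tau\|_Q\le\kappa\sqrt d/2$. Then $E\operatorname{div}\tau_N=E\langle\theta,\tau_N\rangle$ lies in $[\kappa d/2,\,3d/2]$, and $E|\tau_N|^2\le9d/4$. Taking $\chi=1$ in (13) gives $\log2N\ge\kappa^2d/60$, a contradiction.

Now suppose $\operatorname{sd}_Q(c_N-c)\le1$, and let $D$ be $c_N-c$ minus its mean. If $w$ is continuous and bounded by $M$, and $W$ is its primitive vanishing at zero, then

$$|E\,w(D)\langle\theta,\nabla D\rangle|=|E(|\theta|^2-d)W(D)|\le M\sqrt{2d}. \tag{14}$$

Let $w(x)$ be $x+4$ clipped to $[0,8]$, and apply Stein's identity to $w(D)\nabla D$. The Laplacian of $D$ is at least $-d$, so

$$E(|\nabla D|^2;\,|D|<4)\le8d+8\sqrt{2d}\le16d .$$

Hence also $E(|\tau_N|^2;\,|D|<4)\le25d$.

Let $\chi$ be the function of $D$ that equals one for $|D|\le2$, equals zero for $|D|\ge4$, and is linear in between. Then $E\chi\ge3/4$, so $E\chi|\theta|^2\ge3d/4-\sqrt{2d}$. By (14) and the assumption on $d$,

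$$\kappa d/2\le E\chi\langle\theta,\tau_N\rangle\le2d .$$

One more use of Stein's identity gives

$$E\chi\operatorname{div}\tau_N=E\chi\langle\theta,\tau_N\rangle-E\chi'(D)\langle\nabla D,\tau_N\rangle\le2d+10d .$$

Now (13) gives $\log2N\ge\kappa^2d/592$, again a contradiction. $\square$

**Proof of Theorem 4.** We change the normal location family in a region that the procedure does not see. Let $\Theta_0$ be the given set together with the origin, and let $Z$ be standard normal. Put

$$\Omega=\{y:|y-\psi|^2\ge2.5d\ \text{ for all }\psi\in\Theta_0\},\qquad\chi(t)=\Pr(t+Z\in\Omega).$$

Then $|\nabla\chi|\le1$, and $\nabla^2\chi$ has operator norm at most two. Let $g(t)=\eta\chi(t)\sin t_1$ with $\eta=1/20$. Compare the standard normal density $\phi$ with the density proportional to $\phi(1+g)$. Both families are nearly normal. Use subscripts 0 and 1 for them.

For $\psi\in\Theta_0$ we have $E\chi(\psi+Z)\le\Pr(2|Z|^2\ge2.5d)\le e^{-bd}$, with $b>0$ absolute. So a simulation at $\psi$ has the same law in the two families up to $Ce^{-bd}$ in total variation. If $a\le b/2$, the joint laws of the procedure's output and a new draw from $P_0$ differ by $o(1)$ as $d\to\infty$.

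Put $\rho(\theta)=1-E\chi(\theta+Z)$. Balls centered at the origin have the largest normal probability, so

$$\int\rho\,dQ\le|\Theta_0|\Pr(3|Z|^2<2.5d)=o(1)$$

when $a$ is small. Up to a constant,

$$c_1(\theta)-c_0(\theta)=\log\{1+Eg(\theta+Z)\}=\log\{1+\eta e^{-1/2}\sin\theta_1+r(\theta)\},$$

where $|r|\le\eta\rho$ and, by Gaussian integration by parts, $|\partial_1r|\le\eta\rho^{1/2}$.

Thus $c_1-c_0$ and its first partial derivative are within $o(1)$ in $L^2(Q)$ of the corresponding expressions with $r=0$, uniformly in $\Theta_0$. It follows that for some absolute $a'>0$ and all large $d$,

$$\operatorname{sd}_Q(c_1-c_0)>a',\qquad Q\{|\tau_1(\theta)-\theta|>a'\}>a'.$$

For $a\le a'/2$, no estimate of $c$ is accurate for both families. This proves the first assertion.

For the second, $\hat\theta_0(t)=t$, and $\tau_1$ is 2-Lipschitz. Hence $|\hat\theta_1(t)-\hat\theta_0(t)|\ge|\tau_1(t)-t|/2$. The foreground law in the first family is $Q$. So for $a\le a'/4$, the two failure probabilities in (6) sum to at least $a'-o(1)$, and one of them exceeds $a$. $\square$

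**Proof of Theorem 5.** We construct many well separated families from polynomials with random signs, in the manner of Kahane (1985). Let $m=\lfloor d^{1/8}\rfloor$, and choose $n=\lfloor d/m\rfloor$ disjoint blocks of $m$ coordinates. Let $k$ be the largest odd integer with $d^{1/4}e^{-k}/32>2\varepsilon$. For large $d$,

$$\tfrac15\log(d/\varepsilon)\le k\le\sqrt m,\qquad M:=\binom mk\ge m^{k/2}.$$

For signs $\sigma_I$ indexed by the $k$-element subsets of $\{1,\dots,m\}$, put

$$q_\sigma(y)=M^{-1/2}\sum_I\sigma_I\prod_{i\in I}y_i .$$

Apply Hoeffding's inequality at each vertex of $[-1,1]^m$. It shows that at least half of all sign vectors have $|q_\sigma|\le2\sqrt m$ on the whole cube. A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of the sign vectors. So we can choose $e^{M/8}/2$ or more of these good vectors at mutual distances at least $M/4$.

Let $\eta=1/(16m^{3/2})$ and $g_\sigma(t)=\eta\,q_\sigma(\sin t_1,\dots,\sin t_m)$. Since $q_\sigma$ is multilinear, $g_\sigma$ and all its first and second partial derivatives are bounded by $1/(8m)$. So the Hessian of $\log(1+g_\sigma)$ has operator norm at most $1/2$.

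Writing $t^{(r)}$ for the $r$th block, the density $\phi(t)\prod_r\{1+g_\sigma(t^{(r)})\}$ defines a nearly normal family, with

$$c_\sigma(\theta)=\frac{|\theta|^2}2+\sum_{r=1}^n\log\{1+e^{-k/2}g_\sigma(\theta^{(r)})\}.$$

The function $g_\sigma$ is odd. The odd part of $\log(1+x)$ is $\operatorname{artanh}x$, whose derivative is at least one. Under $Q$ the products $\prod_{i\in I}\sin\theta_i$ are orthogonal, and $E\sin^2\theta_1>1/e$. For two distinct chosen sign vectors it follows that

$$\operatorname{Var}_Q(c_\sigma-c_{\sigma'})\ge ne^{-k}E(g_\sigma-g_{\sigma'})^2\ge n\eta^2e^{-2k}\ge(d^{1/4}e^{-k}/32)^2>4\varepsilon^2 .$$

By the Gaussian Poincaré inequality, the mean value maps are also more than $2\varepsilon$ apart. So the events on which the output is accurate for the various $\sigma$ are disjoint.

At every $\theta$, the density of one simulation in any of these families is at most $e^d$ times its density in the normal family. The likelihood ratio of a whole adaptive run is therefore at most $e^{Nd}$. In the normal family each of the disjoint events has probability at least $\frac23e^{-Nd}$. Summing gives $e^{M/8}/3\le e^{Nd}$. With the lower bounds on $M$ and $k$, this is (7). $\square$
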